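\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\ve{\varepsilon}
\def\la{\lambda}

\begin{document}

\title{The steps of steepest descent for linear equations with unbounded operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnote{Math subject classification: 47A50, 65J10, 44A60}
\footnote{Key words: steepest descent, unbounded operators, step sizes, moments.}
Steepest descent is applied to a solvable equation $Au=f$ with a closed, densely defined operator in a Hilbert space. Its steps $\tau_n$ are compared with $R_n=(\|(A^*A)^ng_0\|/\|g_0\|)^{1/n}$, where the first gradient $g_0$ is smooth and is not an eigenvector of $A^*A$. We prove that $\tau_n\asymp1/R_n$ if and only if $R_{2n}=O(R_n)$. If $R_n$ varies regularly with positive index, then $\tau_nR_n$ has a limit, which we compute.
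\end{abstract}

\section{Introduction}

Let $A$ be a closed, densely defined linear operator in a Hilbert space $H$, with null space $N$. Suppose that the equation
\begin{equation}\label{eq} Au=f \end{equation}
has a solution, and let $y$ be the solution orthogonal to $N$. Put $T=A^*A$. Ramm \cite{R} proved the following result.

\setcounter{theorem}{-1}
\begin{theorem}
For $a>0$ and $u_0\perp N$, the iterates $u_{n+1}=a(T+a)^{-1}u_n+A^*(AA^*+a)^{-1}f$ tend to $y$.
\end{theorem}

This process inverts $T+a$ at every step. For bounded $A$ no inversion is needed, since one can use the explicit process
\begin{equation}\label{it}
u_{n+1}=u_n-\tau_ng_n,\qquad g_n:=A^*(Au_n-f),\qquad u_0\perp N,\quad \tau_n>0.
\end{equation}
A constant step must be less than $2/\|T\|$, and for unbounded $A$ there is no such step. However, the rule of steepest descent,
\begin{equation}\label{sd}
\tau_n=\|g_n\|^2/\|Ag_n\|^2,
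\end{equation}
which minimizes $\|Au_{n+1}-f\|$, does not involve $\|T\|$. We ask \emph{which steps this rule selects when $A$ is unbounded, and whether they lead to $y$.}

Put $w_n=u_n-y$. Then $w_n\perp N$, $g_n=Tw_n$, and
\[ w_n=P_n(T)w_0,\qquad P_n(\la):=\prod_{k<n}(1-\tau_k\la). \]
Since $\tau_nTw_n=w_n-w_{n+1}$, the process can be continued indefinitely only if $w_0\in\bigcap_nD(T^n)$. We assume this throughout, and we consider exact data only. We also assume $w_0\ne0$. Whenever rule \eqref{sd} is used, we assume that $g_0$ is not an eigenvector of $T$, since otherwise $u_1=y$.

Let $\mu$ be the spectral measure of $T$ for the vector $g_0/\|g_0\|$, let $\la_0=\min\operatorname{supp}\mu$, and let
\[ R_n:=\Big(\frac{\|T^ng_0\|}{\|g_0\|}\Big)^{1/n}=\Big(\int\la^{2n}d\mu\Big)^{1/(2n)},\qquad n\ge1. \]
This sequence is positive and nondecreasing. The letters $c,C$ denote positive constants independent of $n$. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$, and $a_n\sim b_n$ if $a_n/b_n\to1$.

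Our two main results describe the steps.

\begin{theorem}\label{T1}
For the process \eqref{it}--\eqref{sd} one has $\tau_n\asymp1/R_n$ if and only if there is a constant $K$ such that
\begin{equation}\label{dbl} R_{2n}\le KR_n,\qquad n\ge1. \end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Suppose that, for some $s>0$,
\begin{equation}\label{rv}
\lim_{n\to\infty}R_{\lfloor xn\rfloor}/R_n=x^s\qquad\text{for all }x>0.
\end{equation}
Then the steps \eqref{sd} satisfy
\begin{equation}\label{law}
\lim_{n\to\infty}\tau_nR_n=\frac{2}{(e\kappa_s)^s},\qquad \kappa_s:=\int_0^1\frac{2\,dt}{2-t^s}.
\end{equation}
Moreover, the spectral measure of $\tau_nT$ for the vector $g_n/\|g_n\|$ tends weakly to $\frac12(\delta_0+\delta_2)$.
\end{theorem}

They lead to a criterion for convergence and to its rate.

\begin{theorem}\label{T3}
The process \eqref{it}--\eqref{sd} converges in norm. Its limit is $y$ if $\sum\tau_n=\infty$, and does not solve \eqref{eq} otherwise. Furthermore:

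a) If $\sum1/R_n=\infty$, the limit is $y$.

b) If $\sum1/R_n<\infty$ and \eqref{dbl} holds, the limit does not solve \eqref{eq}.

c) If $\sum1/R_n=\infty$ and \eqref{rv} holds with $s>0$, then
\[ \ln\|u_n-y\|=-\Big(\frac{2\la_0}{(e\kappa_s)^s}+o(1)\Big)\sum_{k=1}^n\frac1{R_k}. \]
\end{theorem}

For positive definite matrices the behavior of the steps was found by Akaike \cite{A}. Pronzato, Wynn and Zhigljavsky \cite{PWZ} extended his theorem to bounded operators; see also \cite{VY}, and \cite{CST} for restarted conjugate gradients. In the bounded case the spectral measure of the normalized gradient approaches a cycle of period two, with masses $p$ and $1-p$ at the ends of its support. The number $p$ depends on the initial vector, and the even and odd steps in general have different limits. Theorem \ref{T2} is a counterpart of this theory for unbounded support. Under \eqref{rv} one always gets $p=\frac12$, and the even and odd steps obey a single explicit law.

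For unbounded $A$ with closed range, Lee and Nashed \cite{LN} proved the convergence of steepest descent in the graph norm. The gradient in that norm contains $(T+1)^{-1}$, so their process is implicit. Caruso and Michelangeli \cite{CM} studied conjugate gradients for unbounded nonnegative operators. The condition $\sum1/R_n=\infty$ means that $g_0$ is a quasi-analytic vector \cite{Nu}. The idea of using conditions of this kind to approximate solutions by polynomials in the operator is not new; see \cite{B,CM}. We have not found earlier results on the size of the steps \eqref{sd} for unbounded operators.

Section 2 contains the proofs of Theorems \ref{T1}--\ref{T3}. Section 3 shows that \eqref{dbl} cannot be dropped from Theorem \ref{T3}b). Section 4 treats nonnegative selfadjoint $A$ and the equation $-u''+u=f$. Section 5 determines the classes $R_n=O(\rho_n)$ on which \eqref{it} converges with steps fixed in advance.

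\section{Proofs}

In this section the steps are given by \eqref{sd}. Put
\[ q_n=(-1)^n\frac{g_n}{\|g_n\|},\qquad m_n=\frac1{\tau_n}=(Tq_n,q_n),\qquad \sigma_n=\|(T-m_n)q_n\|. \]
Since $g_{n+1}=-\tau_n(T-m_n)g_n$, we have
\begin{equation}\label{rec}
Tq_n=m_nq_n+\sigma_nq_{n+1},\qquad q_{n+1}\perp q_n.
\end{equation}
The spectral measure of $q_n$ is the probability measure
\[ d\mu_n=p_n^2\,d\mu,\qquad p_n(\la):=\prod_{k<n}\frac{\la-m_k}{\sigma_k}. \]
Its mean is $m_n$ and its variance is $\sigma_n^2$. All inner products below are real.

\begin{lemma}\label{L1}
The process does not terminate, and for all $n\ge0$
\begin{gather}
0<\sigma_n\le\sigma_{n+1},\qquad \sigma_n^2\le m_nm_{n+1},\label{mon}\\
|m_{n+2}-m_n|\le\frac{\sigma_{n+2}^2-\sigma_n^2}{2\sigma_n}.\label{key}
\end{gather}
\end{lemma}

The monotonicity of $\sigma_n$ is due to Akaike \cite{A}. Two-step increments have been estimated for bounded operators (see \cite{CST} and the references there). What matters here is that \eqref{key} does not contain $\|T\|$.

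\begin{proof}
By assumption $\sigma_0>0$. If $\sigma_n>0$, then $g_{n+1}$ is nonzero and orthogonal to $N$, so the next step is defined. By \eqref{rec},
\[ \sigma_n=(Tq_n,q_{n+1})=(q_n,(T-m_{n+1})q_{n+1}). \]
The Cauchy--Schwarz inequality, for the inner product and for the form $(T\cdot,\cdot)$, gives \eqref{mon}. We also get $c_n:=(q_n,q_{n+2})=\sigma_n/\sigma_{n+1}$.

Insert \eqref{rec} in the identity $(Tq_n,q_{n+2})=(q_n,Tq_{n+2})$. Since consecutive vectors $q_k$ are orthogonal,
\[ c_n(m_n-m_{n+2})=\sigma_{n+2}(q_n,q_{n+3})
=\sigma_{n+2}(q_n-c_nq_{n+2},\,q_{n+3}-c_{n+1}q_{n+1}). \]
The last two vectors have norms $(1-c_n^2)^{1/2}$ and $(1-c_{n+1}^2)^{1/2}$. Hence
\[ \sigma_n|m_{n+2}-m_n|\le(\sigma_{n+1}^2-\sigma_n^2)^{1/2}(\sigma_{n+2}^2-\sigma_{n+1}^2)^{1/2}\le\tfrac12(\sigma_{n+2}^2-\sigma_n^2).\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $\Lambda_n=\max_{k\le n}m_k$. By \eqref{mon}, $\sigma_n\le\Lambda_{n+1}$.

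\emph{Step 1: necessity of \eqref{dbl}.}
By \eqref{rec} and induction, $T^nq_0$ is a combination of $q_0,\dots,q_n$ with nonnegative coefficients whose sum is at most $2^n\Lambda_1\cdots\Lambda_n$. Thus
\begin{equation}\label{low}
R_n^n\le2^n\Lambda_1\cdots\Lambda_n,\qquad R_n\le2\Lambda_n.
\end{equation}
If $\tau_n\asymp1/R_n$, then $\Lambda_k\le CR_k$, and \eqref{low} gives $R_{2n}^{2n}\le(2C)^{2n}R_n^nR_{2n}^n$. This is \eqref{dbl}. From now on assume \eqref{dbl}.

\emph{Step 2: $\Lambda_{n+1}\le K_1\Lambda_n$ for some constant $K_1$.}
If $R_n$ is bounded, then $\mu$ has bounded support and the claim is clear. Otherwise fix $n\ge1$, put $L=2\Lambda_n$, and let $j$ be the least integer such that $j\ge n+1$ and $R_j\ge2L$. By minimality or by \eqref{low}, $R_{j-1}\le2L$. Hence $R_{2j}\le2K^2L$. The inequalities
\[ \tfrac12R_j^{2j}\le\int_{\la\ge L}\la^{2j}d\mu\le R_{2j}^{2j}\,\mu([L,\infty))^{1/2} \]
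show that $\mu([L,\infty))\ge\frac14K^{-4j}$. For $\la\ge L$ we have $1\le p_{n+1}(\la)/p_{n+1}(L)\le(2\la/L)^j$. Conditioning $\mu_{n+1}$ on $[L,\infty)$ does not decrease its mean. So Jensen's inequality gives
\[ m_{n+1}^{2j}\le\frac{\int_{\la\ge L}\la^{2j}p_{n+1}^2\,d\mu}{\int_{\la\ge L}p_{n+1}^2\,d\mu}\le4K^{4j}(2/L)^{2j}R_{2j}^{4j}. \]
Therefore $m_{n+1}\le32K^6\Lambda_n$.

\emph{Step 3: $\sigma_n\ge c\Lambda_n$.}
Summing \eqref{key} over indices of one parity, we obtain
\begin{equation}\label{tel}
\Lambda_l\le\Lambda_{n+1}+\frac{\sigma_l^2}{2\sigma_n},\qquad l>n.
\end{equation}
Let $\alpha=\min\{\sigma_0/(2\Lambda_1),\,1/(2K_1^2)\}$. We prove $\sigma_l\ge\alpha\Lambda_l$ by induction on $l$. If $\Lambda_l<2\Lambda_1$, this follows from $\sigma_l\ge\sigma_0$. Otherwise take the largest $n\ge0$ with $\Lambda_{n+1}\le\Lambda_l/2$. Then $n<l$ and $\Lambda_n\ge\Lambda_{n+2}/K_1^2\ge\alpha\Lambda_l$. By \eqref{tel} and the induction hypothesis,
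\[ \sigma_l^2\ge\sigma_n\Lambda_l\ge\alpha\Lambda_n\Lambda_l\ge\alpha^2\Lambda_l^2. \]
Since $m_n\ge\sigma_n^2/m_{n+1}$, we now have
\begin{equation}\label{cmp}
m_n\asymp\sigma_n\asymp\Lambda_n\asymp\Lambda_{n+1}\ge\tfrac12R_{n+1}.
\end{equation}

\emph{Step 4: $m_n\le CR_n$.}
Condition \eqref{dbl} gives $R_n\le K(n/k)^{\log_2K}R_k$ for $1\le k\le n$. Using \eqref{cmp} and $n^n/n!\le e^n$, we get $\sigma_0\cdots\sigma_{n-1}\ge(cR_n)^n$. If $\la\ge m_n/2$ and $k<n$, then $|\la-m_k|\le C\la$ by \eqref{cmp}. So $|p_n(\la)|\le(C\la/R_n)^n$ for these $\la$, and
\begin{equation}\label{tail}
\Big(\int_{\la\ge m_n/2}\la^{2n}d\mu_n\Big)^{1/(2n)}\le\frac{CR_{2n}^2}{R_n}\le CK^2R_n.
\end{equation}
The left side is at least $\int_{\la\ge m_n/2}\la\,d\mu_n\ge m_n/2$. Together with \eqref{cmp}, this gives $m_n\asymp R_n$.
\end{proof}

The next lemma is a form of Kasahara's Tauberian theorem \cite{K}. We include the usual proof by a change of measure. Put $\Omega(\la)=-\frac12\ln\mu([\la,\infty))$.

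\begin{lemma}\label{L2}
If \eqref{rv} holds with $s>0$, then $\Omega(zR_n)/n\to(s/e)z^{1/s}$, locally uniformly in $z>0$.
\end{lemma}

\begin{proof}
Write $z=(ex)^s$, so that the asserted limit is $sx$. Put $k=\lfloor xn\rfloor$ and $\phi(x)=sx\ln x$. Then $\phi'(x)=\ln z$, and
\[ \frac1{2n}\ln\int(\la/R_n)^{2k}d\mu\to\phi(x). \]
Markov's inequality gives $\liminf\Omega(zR_n)/n\ge x\ln z-\phi(x)=sx$.

Let $\nu_n$ be the probability measure proportional to $\la^{2k}d\mu$, and let $\ve>0$. For $0<t<x$, Markov's inequality bounds the $\nu_n$-measures of the sets $\{\la\ge ze^{\ve}R_n\}$ and $\{\la\le ze^{-\ve}R_n\}$ by
\[ \exp\big(2n[\phi(x\pm t)-\phi(x)\mp t\phi'(x)-t\ve+o(1)]\big), \]
respectively. For small fixed $t$ both bounds tend to zero. So, for large $n$,
\[ \tfrac12\int(\la/R_n)^{2k}d\mu\le(ze^\ve)^{2k}\mu([ze^{-\ve}R_n,\infty)). \]
Thus $\limsup\Omega(ze^{-\ve}R_n)/n\le(s+\ve)x$. Apply this with $ze^\ve$ in place of $z$, and let $\ve\to0$. The convergence is locally uniform because $\Omega$ is monotone and the limit is continuous.
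\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We first locate the upper edge of the part of the spectrum that carries $\mu_n$. We then show that this edge is asymptotic to $2m_n$.

\emph{Step 1: preliminary estimates.}
Let $\theta_n$ be the larger eigenvalue of
\[ J_n=\begin{pmatrix}m_n&\sigma_n\\ \sigma_n&m_{n+1}\end{pmatrix}, \]
the compression of $T$ to the span of $q_n,q_{n+1}$. Put $\Theta_n=\max_{k\le n}\theta_k$. Condition \eqref{rv} implies \eqref{dbl} and $R_n\to\infty$. By the preceding proof,
\[ m_n\asymp\sigma_n\asymp\theta_n\asymp\Theta_n\asymp R_n. \]
Since $(\theta_k-m_k)(\theta_k-m_{k+1})=\sigma_k^2$, we have $\theta_k-m_k\ge\sigma_k^2/\theta_k$. So there is an $\eta>0$ such that $m_k\le(1-2\eta)\Theta_n$ for all $k\le n$.

For $\la\ge(1-\eta)\Theta_n$ put $h_n(\la)=\ln p_n(\la)$. This function increases, and its first two derivatives with respect to $\ln\la$ are $O(n)$ uniformly. Since $\mu_n$ has mass one,
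\begin{equation}\label{obs} h_n(\la)\le\Omega(\la). \end{equation}
If $k\le n$, $\delta\ge0$ and $\la\ge(1+\delta)\Theta_n$, then
\begin{equation}\label{grow}
\begin{split}
h_n(\la)-h_k(\la)&=\frac12\sum_{j=k}^{n-1}\ln\frac{(\la-m_j)(\la-m_{j+1})}{\sigma_j^2}+\frac12\ln\frac{\la-m_k}{\la-m_n}\\
&\ge(n-k)\ln(1+\delta)-C.
\end{split}
\end{equation}

\emph{Step 2: near equality in \eqref{obs}.}
We claim that for large $n$ there are points $F_n$ with
\begin{equation}\label{touch}
\Theta_n\le F_n\le CR_n,\qquad \ve_n:=\Omega(F_n)-h_n(F_n)=o(n).
\end{equation}
Consider first a large $k$ with $\theta_k=\Theta_k$. We have $\theta_k=(Tv,v)$ for a unit vector $v$ in the span of $q_k,q_{k+1}$. By the Cauchy--Schwarz inequality, the spectral measure of $v$ is at most $\mu_k+\mu_{k+1}$. Hence
\[ \int_{\la\ge(1-1/k)\theta_k}\la\,d(\mu_k+\mu_{k+1})\ge\theta_k/k. \]
By \eqref{tail}, if $B$ is a large constant, the region $\la\ge B\theta_k$ contributes $O(4^{-k}\theta_k)$. On $[0,B\theta_k]$ we have $\mu_{k+1}\le C\mu_k$. It follows that $\mu_k([(1-1/k)\theta_k,B\theta_k])\ge c/k$.

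Cover this interval by $O(k)$ adjacent intervals of length $\theta_k/k$, starting at its left end. One of them, say $[F_k-\theta_k/k,F_k]$, has $\mu_k$-measure at least $c/k^2$. Then $\theta_k\le F_k\le(B+1)\theta_k$ and
\[ \exp\big(2h_k(F_k)-2\Omega(F_k-\theta_k/k)\big)\ge c/k^2. \]
Lemma \ref{L2} and \eqref{obs} give \eqref{touch} for these $k$.

For general $n$, take the last $k\le n$ with $\theta_k=\Theta_k$, and put $F_n=F_k$. Then $\Theta_n=\Theta_k$, and $k\to\infty$ as $n\to\infty$. So \eqref{touch} follows from \eqref{grow} with $\delta=0$.

\emph{Step 3: an equation for $F_n$.}
Put $x_n=e^{-1}(F_n/R_n)^{1/s}$, so that $x_n\asymp1$. For fixed small $|t|$, Lemma \ref{L2} gives $\Omega(F_ne^t)=nsx_ne^{t/s}+o(n)$. By \eqref{obs} and \eqref{touch},
\[ tF_nh_n'(F_n)-Cnt^2\le h_n(F_ne^t)-h_n(F_n)\le ntx_n+Cnt^2+o(n). \]
Use both signs of $t$, let $n\to\infty$, and then let $t\to0$. This yields
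\begin{equation}\label{tan}
\frac1n\sum_{j<n}\frac{F_n}{F_n-m_j}=x_n+o(1).
\end{equation}

Let $k=k(n)\le n$ with $k/n\to1$. Then $R_k\sim R_n$, by \eqref{rv} and monotonicity. The terms of the sum in \eqref{tan} are bounded. So both $\la=F_k$ and $\la=F_n$ satisfy
\[ \frac1k\sum_{j<k}\frac{\la}{\la-m_j}=\frac1e\Big(\frac{\la}{R_k}\Big)^{1/s}+o(1). \]
The left side decreases for $\la\ge\Theta_k$, while $(\la/R_k)^{1/s}$ increases. Hence $(F_n/R_k)^{1/s}-(F_k/R_k)^{1/s}\to0$, that is, $F_k\sim F_n$.

Now choose $n-k=\lceil(nE_n)^{1/2}\rceil$, where $E_n=1+\max_{j\le n}\ve_j=o(n)$. Fix $\delta>0$. If $F_k\ge(1+\delta)\Theta_n$ and $n$ is large, then \eqref{grow} gives
\[ h_n(F_k)-\Omega(F_k)\ge(n-k)\ln(1+\delta)-C-\ve_k>0, \]
contrary to \eqref{obs}. So $F_n\sim F_k\le(1+o(1))\Theta_n$. Using also the choice $k=n-1$, we conclude that
\begin{equation}\label{cont}
F_n\sim\Theta_n,\qquad \Theta_{n+1}\sim\Theta_n.
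\end{equation}

\emph{Step 4: $m_n\sim\sigma_n\sim\Theta_n/2$.}
Fix $\ve>0$, and call $j$ a jump if $\sigma_{j+2}>(1+\ve)\sigma_j$. If $j$ is not a jump, then \eqref{key} gives $|m_{j+2}-m_j|\le(1+\ve)(\sigma_{j+2}-\sigma_j)$.

Suppose that $k\le l$ and none of $k,\dots,l-1$ is a jump. For $k\le i\le l$, the diagonal entries of $J_i$ differ from those of $J_k$, taken in a suitable order, by at most $(1+\ve)(\sigma_{l+1}-\sigma_k)$. The off-diagonal entries differ by at most $\sigma_{l+1}-\sigma_k$. Hence
\[ \Theta_l\le\Theta_k+(2+\ve)(\sigma_{l+1}-\sigma_k). \]
Cut the set $\{0,\dots,n\}$ after each jump and add these inequalities:
\[ \Theta_n\le\Theta_0+(2+\ve)\sigma_{n+1}+\sum_{\text{jumps }j<n}(\Theta_{j+1}-\Theta_j). \]
By \eqref{cont}, $\Theta_{j+1}-\Theta_j=o(\sigma_j)$. Also,
\[ \sum_{\text{jumps }j<n}\sigma_j\le\frac1\ve\sum_{j<n}(\sigma_{j+2}-\sigma_j)\le\frac{2\sigma_{n+1}}{\ve}. \]
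So the jumps contribute $o(\sigma_{n+1})$. As $\ve$ is arbitrary, \eqref{cont} gives $\Theta_n\le(2+o(1))\sigma_n$. On the other hand, by \eqref{mon},
\[ \Theta_n\ge\theta_n\ge\frac{m_n+m_{n+1}}2+\sigma_n\ge\sqrt{m_nm_{n+1}}+\sigma_n\ge2\sigma_n. \]
Thus the arithmetic and geometric means of $m_n,m_{n+1}$ are both asymptotic to $\sigma_n$. The assertion of Step 4 follows.

\emph{Step 5: the constant.}
Write \eqref{tan} as
\[ x_n=\int_0^1\frac{dt}{1-m_{\lfloor tn\rfloor}/F_n}+o(1). \]
The integrand is bounded. For fixed $t\in(0,1)$, Step 4, \eqref{cont} and \eqref{rv} give
\[ \frac{m_{\lfloor tn\rfloor}}{F_n}\sim\frac{t^s}2\Big(\frac{x_{\lfloor tn\rfloor}}{x_n}\Big)^s. \]
Along a subsequence on which $x_n$ tends to its upper limit, we have $\limsup x_{\lfloor tn\rfloor}/x_n\le1$. Fatou's lemma then gives $\limsup x_n\le\kappa_s$. A subsequence on which $x_n$ tends to its lower limit gives, in the same way, $\liminf x_n\ge\kappa_s$. So $2m_n\sim F_n\sim(e\kappa_s)^sR_n$, which is \eqref{law}.

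Finally, by \eqref{rec} and $(q_n,q_{n+2})=\sigma_n/\sigma_{n+1}$,
\[ \|[(T-m_{n+1})(T-m_n)-\sigma_n^2]q_n\|=\sigma_n(\sigma_{n+1}^2-\sigma_n^2)^{1/2}=o(m_n^2). \]
Hence the distributions of $z=\tau_n\la$ under $\mu_n$ have bounded fourth moments, and each weak limit is carried by the roots of $(z-1)^2=1$. Its mean is $1$, so it equals $\frac12(\delta_0+\delta_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The existence of the limit is proved as for bounded operators (cf.\ \cite{MR}). From \eqref{sd} we get $\|Aw_{n+1}\|^2=\|Aw_n\|^2-\tau_n\|g_n\|^2$, and then
\begin{equation}\label{en}
\|w_n\|^2-\|w_{n+1}\|^2=\tau_n(\|Aw_n\|^2+\|Aw_{n+1}\|^2).
\end{equation}
For $k<l$ it follows that
\[ |(w_k-w_l,w_l)|\le\sum_{n=k}^{l-1}\tau_n\|Aw_n\|\,\|Aw_l\|\le\tfrac12(\|w_k\|^2-\|w_l\|^2). \]
So $\|w_k-w_l\|^2\le2(\|w_k\|^2-\|w_l\|^2)$, and $w_n$ tends to some $w\perp N$. The element $y+w$ solves \eqref{eq} only if $w=0$.

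If $\sum\tau_n=\infty$, then $Aw_n\to0$ by \eqref{en}. Since $A$ is closed, $w\in N$, so $w=0$.

Next, $m_n>\la_0$ for every $n$, because $\sigma_n>0$. If $\tau_n\to0$, then $\sup_n\tau_nb<1$ for every $b>\la_0$ close to $\la_0$. Restricting the spectral integrals to $[0,b]$, we get
\begin{equation}\label{bot}
\min\{\|w_n\|,\|g_n\|\}\ge c_b\prod_{k<n}(1-\tau_kb),\qquad c_b>0.
\end{equation}
In particular, $w\ne0$ if $\sum\tau_n<\infty$. This proves the first assertions. Part b) now follows from Theorem \ref{T1}.

To prove a), we suppose $\sum\tau_n<\infty$ and show that $\sum1/R_n<\infty$. By \eqref{bot}, $\|g_n\|\ge\gamma\|g_0\|$ for some $\gamma>0$. The nondecreasing function $G(r)=\sum_k\ln\max\{1,\tau_kr\}$ satisfies
\[ \int_0^\infty G(r)r^{-2}dr=\sum_k\tau_k,\qquad |P_n(\la)|\le e^{G(r)}(\la/r)^n\quad(\la\ge r). \]
Therefore
\[ m_n\le r+\gamma^{-2}\int_{\la>r}\la P_n^2\,d\mu\le r+\gamma^{-2}re^{2G(r)}(R_{n+1}/r)^{2n+2}. \]
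Take $r=r_n:=eR_{n+1}$. If $G(r_n)\le n+1$, then $1/r_n\le(1+\gamma^{-2})\tau_n$. Let $S$ be the set of the remaining $n$. If $n\in S$ and $r_n\le r$, then $n+1<G(r)$. So
\[ \sum_{n\in S}\frac1{r_n}=\int_0^\infty\#\{n\in S:r_n\le r\}\frac{dr}{r^2}\le\sum_k\tau_k. \]
Thus $\sum1/r_n<\infty$, and a) follows.

For c), put $t_n=\sum_{k<n}\tau_k$. Here $\tau_n\to0$ and $t_n\to\infty$. Since $\|Aw_n\|^2\ge\la_0\|w_n\|^2$, formula \eqref{en} gives
\[ \|w_{n+1}\|^2\le\frac{1-\tau_n\la_0}{1+\tau_n\la_0}\|w_n\|^2\le e^{-2\tau_n\la_0}\|w_n\|^2. \]
By \eqref{bot}, $\ln\|w_n\|\ge-(b+o(1))t_n$ for all $b>\la_0$ close to $\la_0$. Hence $\ln\|w_n\|=-(\la_0+o(1))t_n$, and \eqref{law} gives c).
\end{proof}

\section{Data that violate \eqref{dbl}}

No lower bound on $R_n$ alone forces steepest descent to fail. Given any numbers $\rho_n>0$, we construct an equation for which $R_n\ge\rho_n$ for all $n\ge1$ and the process \eqref{it}--\eqref{sd} tends to $y$.

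The numbers $m_k$ do not depend on the normalization of $\mu$. Each $m_k$ is a continuous function of the moments of order at most $2k+1$, as long as the support has at least two points. Let $\nu$ be a finitely supported measure on $[1,b]$ with at least two atoms. Fix $n\ge0$, and run the process for the measure
\[ \nu+L^{-2n-1}\delta_L,\qquad L\to\infty. \]
For $k<n$ the numbers $m_k$ tend to their values for $\nu$.

Say that step $k$ has type $x>0$ if $L\mu_k(\{L\})\to x$ and the restriction of $\mu_k$ to $[1,b]$ converges. Step $n$ has some type $x_0>0$. Suppose that step $k$ has type $x$, and let $a$ and $v$ be the mean and variance of the limit of the restrictions. Put $x'=x+v/x$. Using $d\mu_{k+1}=\sigma_k^{-2}(\la-m_k)^2d\mu_k$, we find in turn
\begin{gather*}
m_k\to a+x,\qquad \sigma_k^2\sim xL,\qquad L\mu_{k+1}([1,b])\to x',\\
L-m_{k+1}\to x',\qquad \sigma_{k+1}^2\sim x'L,\qquad L\mu_{k+2}(\{L\})\to x'.
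\end{gather*}
On $[1,b]$ the density of $\mu_{k+2}$ with respect to $\mu_k$ tends to $(\la-a-x)^2/(xx')$. So step $k+2$ has type $x'$. Since $0\le v\le b^2$, we obtain
\[ \lim_{L\to\infty}m_{n+2i}\le b+x_0+ib^2/x_0,\qquad i\ge0. \]
The harmonic series diverges. So there is an $n'>n$ such that $\sum_{n\le k<n'}\tau_k>1$ for all large $L$.

Start with $\nu=\delta_1+\delta_2$ and $n_0=0$, and repeat this construction with $n=n_j$, $n_{j+1}=n'$. At stage $j$ choose $L_j\ge2^{j+2}$ so large that the new strict inequality and all earlier ones hold, and that $L_j\ge3\rho_k^{2k}$ for $n_j<k\le n_{j+1}$.

The limit measure $\nu_\infty$ has mass at most $3$. Its moments are finite and are the limits of the moments at the finite stages. Hence $\sum\tau_k=\infty$ for $\nu_\infty$. Also $R_k^{2k}\ge L_j/3\ge\rho_k^{2k}$ for $n_j<k\le n_{j+1}$. Take $H=L^2(\nu_\infty)$, let $A$ be multiplication by $\la^{1/2}$, and put $y=1/\la$, $f=Ay$, $u_0=0$. Then $g_0=-1$, and $u_n\to y$ by Theorem \ref{T3}.

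\section{Equation \eqref{eq} with a nonnegative operator}

If $A=A^*\ge0$, steepest descent is usually written as
\begin{equation}\label{sa}
u_{n+1}=u_n-\tau_ng_n,\qquad g_n=Au_n-f,\qquad \tau_n=\frac{\|g_n\|^2}{(Ag_n,g_n)}.
\end{equation}
This is \eqref{it}--\eqref{sd} for the equation $A^{1/2}u=A^{1/2}y$. So Theorems \ref{T1}--\ref{T3} hold for \eqref{sa} with $T=A$.

\begin{theorem}\label{T4}
Apply \eqref{sa}, with $u_0=0$, to the equation $-u''+u=f$ in $L^2(\mathbb R)$. Suppose that the Fourier transform of $f$ is a nonzero multiple of $\exp(-b|\xi|^{2/s})$, where $b,s>0$. Then
\[ \tau_n\sim2\Big(\frac{b}{s\kappa_sn}\Big)^s, \]
and $u_n\to y$ if and only if $s\le1$. If $s=1$, then $\|u_n-y\|=n^{-b/\ln2+o(1)}$.
\end{theorem}

\begin{proof}
Here $\la_0=1$, and $R_n$ is the $L^{2n}$-norm of $1+\xi^2$ for the probability density proportional to $\exp(-2b|\xi|^{2/s})$. It differs from the norm of $\xi^2$ by at most $1$. The latter is given by a gamma integral, and Stirling's formula yields $R_n\sim(sn/(eb))^s$. Apply Theorems \ref{T2} and \ref{T3}, noting that $\kappa_1=2\ln2$.
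\end{proof}

For $f=e^{-x^2/2}$ we get $\tau_n\sim1/(n\ln4)$ and $\|u_n-y\|=n^{-1/\ln4+o(1)}$.

For $f=1/(1+x^2)$ we have $b=1$, $s=2$ and $\kappa_2=\sqrt2\ln(1+\sqrt2)$. So $\tau_n\sim(2n\ln(1+\sqrt2))^{-2}$. The equation is well posed and $f$ is real analytic, but the iterates converge to a function that is not a solution.

\section{Steps fixed in advance}

We now drop rule \eqref{sd}. Representations of solutions by weighted polynomial approximation go back to Babin \cite{B}. The addition made here is that the polynomials can be the successive products $P_n$, so that the whole sequence \eqref{it} converges. Part b) below uses the standard Denjoy--Carleman construction.

\begin{theorem}\label{T5}
Let $0<\rho_1\le\rho_2\le\cdots$.

a) If $\sum\rho_n^{-1/2}=\infty$, there are steps $\tau_n>0$, depending only on $(\rho_n)$, such that \eqref{it} tends to $y$ for all $A,f,u_0$ with $R_n=O(\rho_n)$.

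b) If $\sum\rho_n^{-1/2}<\infty$, there are $A,f,u_0$ with $R_n=O(\rho_n)$ for which no choice of steps gives $u_n\to y$.
\end{theorem}

Taking $\rho_n=n^2$, one obtains fixed steps that solve the last example of Section 4, on which the exact line search fails.

\begin{proof}
a) Put $r_n=\rho_n(\sum_{k\le n}\rho_k^{-1/2})^2$. Then $r_n\ge n^2$ and $r_n/\rho_n\to\infty$. By the Abel--Dini theorem, $\sum r_n^{-1/2}=\infty$. Let
\[ W(\la)=1+\sum_{n\ge1}(\la/r_n)^n. \]
If $R_n=O(\rho_n)$, then $\sum\|T^nw_0\|r_n^{-n}<\infty$, so $w_0\in D(W(T))$. Recall that $w_0\perp N$. By dominated convergence, it suffices to find steps such that $|P_n|\le2W$ on $[0,\infty)$ and $P_n(\la)\to0$ for every $\la>0$.

Let $P$ be a real polynomial of degree $d$ with $P(0)=1$, and let $\ve>0$. We claim that there is a polynomial $Q$ such that
\begin{equation}\label{blk}
Q(0)=1,\qquad |PQ|\le2W\ \text{on }[0,\infty),\qquad |PQ|\le\ve W\ \text{on }[\ve,\infty).
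\end{equation}
We use Carleman's theorem \cite[Chapter 4]{S}: a positive measure on $[0,\infty)$ whose moments $\beta_n$ satisfy $\sum\beta_n^{-1/(2n)}=\infty$ is the only positive measure on $[0,\infty)$ with these moments.

Put $V=(1+\la)^d/W$. Suppose that a finite signed measure $\nu$ on $[0,\infty)$ annihilates all the functions $\la^nV$. Then $V\nu^+$ and $V\nu^-$ have the same moments $\beta_n$, and $\beta_n\le Cr_{n+d}^{n+d}$ for $n\ge1$. Since $a^{1+d/n}\ge2^{-d}(a-2^{-n})$ for $a>0$, these moments satisfy Carleman's condition. So $\nu=0$. By the Hahn--Banach theorem, the polynomial multiples of $V$ are dense in $C_0[0,\infty)$.

Choose a continuous $\chi$ with $\chi(0)=1$, $|P\chi|\le1$, and $\chi=0$ on $[\ve,\infty)$. Take polynomials $Q_j$ with $Q_jV\to\chi V$ uniformly. Then $Q_j(0)\to1$ and $P(Q_j-\chi)/W\to0$ uniformly. So $Q=Q_j/Q_j(0)$ satisfies \eqref{blk} for large $j$.

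Write $Q=\prod_i(1-\zeta_i\la)$, with complex $\zeta_i\ne0$. For $\la\ge0$ we have $|1-|\zeta_i|\la|\le|1-\zeta_i\la|$. So we may assume $0<\zeta_1\le\zeta_2\le\cdots$. Then every partial product satisfies
\begin{equation}\label{part}
\prod_{i\le l}|1-\zeta_i\la|\le\max\{1,|Q(\la)|\},\qquad\la\ge0.
\end{equation}
Indeed, if $\zeta_l\la\le2$, all the factors taken have modulus at most $1$. If $\zeta_l\la>2$, all the omitted factors have modulus greater than $1$.

Now build the steps in blocks. For the $j$-th block, let $P$ be the product of all earlier factors, take $\ve=1/j$, and append $\zeta_1,\zeta_2,\dots$ to the steps. By \eqref{blk} and \eqref{part}, the products $P_n$ have the required properties. Infinitely many steps are produced, since no fixed polynomial with $P(0)=1$ vanishes on $(0,\infty)$.

b) Let $H=L^2(\mathbb R)$ and $A=1+d/dx$ with domain $H^1(\mathbb R)$, so that $T=1-d^2/dx^2$. Convolve the uniform probability density on $[-1,1]$ with two copies of the uniform density on $[-\rho_k^{-1/2},\rho_k^{-1/2}]$ for each $k\ge1$. The result is a compactly supported probability density $\varphi$, and
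\[ |\hat\varphi(\xi)|\le\Big|\frac{\sin\xi}{\xi}\Big|\prod_{k\le n}\min\{1,\rho_k/\xi^2\}. \]
Hence $\|T^n\varphi\|\le C(1+\rho_n)^n$. Put $y=T^{-1}\varphi=\frac12e^{-|x|}*\varphi$, $f=Ay$ and $u_0=0$. Then $g_0=-\varphi$ and $R_n=O(\rho_n)$. For any steps, all $u_n$ vanish outside the support of $\varphi$, whereas $y>0$ everywhere.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} Akaike, H., On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959), 1--16.

\bibitem{B} Babin, A.~V., \textbf{Iterations of Differential Operators}, Gordon and Breach, New York, 1989.

\bibitem{CM} Caruso, N., Michelangeli, A., Convergence of the conjugate gradient method with unbounded operators, Oper. Matrices 16 (2022), 35--68.

\bibitem{CST} Colbrook, M.~J., Stepaniants, G., Townsend, A., A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics, arXiv:2609.04659.

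\bibitem{K} Kasahara, Y., Tauberian theorems of exponential type, J. Math. Kyoto Univ. 18 (1978), 209--219.

\bibitem{LN} Lee, S.~J., Nashed, M.~Z., Gradient method for nondensely defined closed unbounded linear operators, Proc. Amer. Math. Soc. 88 (1983), 429--435.

\bibitem{MR} McCormick, S.~F., Rodrigue, G.~H., A uniform approach to gradient methods for linear operator equations, J. Math. Anal. Appl. 49 (1975), 275--285.

\bibitem{Nu} Nussbaum, A.~E., Quasi-analytic vectors, Ark. Mat. 6 (1965), 179--191.

\bibitem{PWZ} Pronzato, L., Wynn, H.~P., Zhigljavsky, A.~A., Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces, Math. Program. 107 (2006), 409--438.

\bibitem{R} Ramm, A.~G., Iterative solution of linear equations with unbounded operators, arXiv:math/0601300.

\bibitem{S} Schm\"udgen, K., \textbf{The Moment Problem}, Springer, Cham, 2017.

\bibitem{VY} Velikanov, M., Yarotsky, D., Tight convergence rate bounds for optimization under power law spectral conditions, arXiv:2202.00992.

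\end{thebibliography}
\end{document}
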